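# A Sharp Limit on Improving the Horvitz-Thompson Estimator for Bounded Populations

Claude

*Autonomous unpublished manuscript*

**Summary.** Zong, Zhu and Zou (2018) improved the Horvitz-Thompson estimator by raising the smallest inclusion probabilities to a threshold, and left open how the threshold is best chosen. We study how far such an improvement can go, in terms of worst-case mean squared error (MSE) over populations with $|y_k|\le r_k$. For arbitrary inclusion probabilities in $(0,1)$, we give an explicit threshold rule that is optimal among fixed weights under Poisson sampling, with worst-case MSE $L$. Our main result is that every design with the same first-order inclusion probabilities, combined with any estimator, has worst-case MSE at least $L/2$. The constant $1/2$ cannot be raised. When no single unit dominates the variance, we also give a necessary and sufficient condition for the threshold rule to be asymptotically minimax. For a common bound and inclusion probabilities at most $1/2$ and proportional to $k^\gamma$, both the original rule and the optimal one are asymptotically minimax exactly when $\gamma\le1$.

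KEY WORDS: Horvitz-Thompson estimator; Lower bound; Minimax estimation; Poisson sampling; Weight trimming.

## 1 Introduction

The estimator of Horvitz and Thompson (1952), abbreviated HT, divides each sampled value by its inclusion probability. A few tiny probabilities can therefore account for most of its variance. Zong, Zhu and Zou (2018) replaced the $K$ smallest probabilities by the $K$th smallest. They showed that this improved HT (IHT) estimator is never worse than the HT estimator under Poisson sampling, and asked for the most efficient choice of $K$. A broader question is how much more could be gained by any other estimator, or by another design with the same inclusion probabilities.

For bounded values, three kinds of partial answer are known. Aronow and Lopatto (2026), in the tradition of Godambe and Joshi (1965), proved that no unbiased strategy beats the HT estimator under Poisson sampling in the worst case. Their bound does not apply to thresholding, which is biased. Hodges and Lehmann (1950, 1982) allowed bias and found the minimax estimator for simple random sampling, where all probabilities are equal. Ma, Zhu, Jiao and Wainwright (2021), following Wang, Agarwal and Dudík (2017), allowed both bias and heterogeneous probabilities. They treated independent draws from a bandit and showed that a truncation method is minimax up to an unspecified universal constant.

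In this paper we prove a lower bound that covers all designs and all estimators, for any prescribed inclusion probabilities. It shows that the worst-case MSE of the best threshold estimator under Poisson sampling can at most be halved, and an example shows that halving is asymptotically possible. A matching construction then determines when any first-order gain remains. To our knowledge, neither the sharp constant nor this criterion was known.

The lower bound combines a projection argument, used by Aronow and Lopatto in the unbiased case, with the information inequality method of Hodges and Lehmann (1951) in its van Trees form (Gill and Levit, 1995). The additional ingredient is a curved family of priors along which each unit moves at a speed determined by its inclusion probability.

Section 2 sets out the problem. Section 3 gives the optimal threshold, the lower bound and the consequences for the choice of $K$. Section 4 treats other designs and other classes of populations. Section 5 evaluates the bounds in two examples, and Section 6 lists what remains open. All theorems are proved in the Appendix.

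## 2 IHT estimator and its drawback

Let $U=\{1,\dots,N\}$ be a population with total $t_y=\sum_Uy_k$. Fix $\pi_1,\dots,\pi_N\in(0,1)$, and write
$$n=\sum_U\pi_k,\qquad w_k=\frac{1-\pi_k}{\pi_k}.$$
A *design* $p$ is a distribution for the sample $s\subseteq U$, not depending on $y$, with $P(k\in s)=\pi_k$ for all $k$. The sample size may be fixed or random. Poisson sampling is the design in which units are included independently. An *estimator* is any function of $s$ and $(y_k)_{k\in s}$.

Given bounds $r_k\ge0$, not all zero, define
$$\mathcal R(p,\hat t)=\sup_{|y_k|\le r_k,\ k\in U}E_p(\hat t-t_y)^2,\qquad M=\inf_{p,\,\hat t}\mathcal R(p,\hat t).$$
We write $\mathcal R(\hat t)$ when $p$ is Poisson sampling. Intervals not centred at zero reduce to this case by subtracting their midpoints. A common bound, as assumed by Zong, Zhu and Zou, can be scaled to $r_k=1$. Unlike them, we do not require the $\pi_k$ to stay away from zero.

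Let $\pi_{(1)}\le\dots\le\pi_{(N)}$, and let $K\ge2$ satisfy
$$\pi_{(K)}\le (K+1)^{-1}.\tag{1}$$
The HT and IHT estimators are
$$\hat t_{\rm HT}=\sum_s\frac{y_k}{\pi_k},\qquad \hat t_{\rm IHT}=\sum_s\frac{y_k}{\max(\pi_k,\pi_{(K)})}.$$
The algorithm of Zong, Zhu and Zou takes the largest $K$ allowed by (1).

This rule can be arbitrarily far from optimal. Take $r_k=1$, $\pi_1=\pi_2=\delta\le1/3$, and all other probabilities equal to $1/2$. Then $K=2$ and nothing is modified, so $\mathcal R(\hat t_{\rm IHT})\to\infty$ as $\delta\to0$. Ignoring the first two units gives worst-case MSE $N+2$.

## 3 Optimally thresholded HT estimator

**Definition 1.** Let
$$B=\max_{U'\subseteq U}\frac{\sum_{U'}r_k}{1+\sum_{U'}w_k^{-1}},\qquad \pi_k^*=\max\Big\{\pi_k,\ \frac{r_k(1-\pi_k)}{B}\Big\}.$$
The optimally thresholded HT (OHT) estimator is $\hat t_{\rm OHT}=\sum_sy_k/\pi_k^*$.

The modified units form the set $U_2=\{k:r_kw_k>B\}$, whose size we denote by $K^*$. With a common bound, the estimator does not depend on the value of that bound.

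**Remark on $B$.** By definition, $B\ge\sum_{U'}(r_k-B/w_k)$ for all $U'$, with equality for some $U'$. Hence $B$ is the unique root of
$$B=\sum_U(r_k-B/w_k)_+.\tag{2}$$

Our results are stated in terms of
$$v_k=\min(r_kw_k,B),\qquad V=\sum_U\frac{v_k^2}{w_k},\qquad T=\sum_U\frac{v_k^4}{w_k},\qquad L=B^2+V,\qquad \tau=\frac{\sqrt T}{L}.$$
Since $2\sqrt T\le2B\sqrt V\le L$, we always have $\tau\le1/2$. Also, $v_k=B$ whenever $r_k\ne v_k/w_k$, so (2) gives
$$\sum_Ur_kv_k=\sum_U(r_k-v_k/w_k)v_k+V=L.\tag{3}$$

### 3.1 Properties of the OHT estimator

The first theorem is elementary. That clipped weights arise from minimizing a bound on the MSE is familiar; see Su et al. (2020).

**Theorem 1.** *Under Poisson sampling, $\mathcal R(\hat t_{\rm OHT})=L$. No estimator $\sum_sb_ky_k$ with constants $b_k$ has smaller worst-case MSE. Moreover, $\mathrm{MSE}(\hat t_{\rm OHT})\le\mathrm{MSE}(\hat t_{\rm HT})$ for every $y\in\mathbb R^N$.*

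**Proof.** Appendix A.1.

Thus the OHT estimator keeps the guarantee of the IHT estimator, even if the bounds $r_k$ are wrong. The next theorem is our main result.

**Theorem 2.** *For every design $p$ with inclusion probabilities $\pi_k$ and every estimator $\hat t$,*
$$\mathcal R(p,\hat t)\ \ge\ \frac{L}{1+2\tau}\ \ge\ \frac L2 .$$
*Hence $M\le L\le2M$. The constant $2$ is best possible, even for $r_k=1$ and $n\to\infty$.*

**Proof.** Appendix A.2.

The bound holds for every $N$, with no condition on joint inclusion probabilities. It leaves little room for improvement when $\tau$ is small. Conversely, the next theorem shows that a non-negligible $\tau$ can be exploited without changing the design. Put
$$\kappa=T/B^4,\qquad D=\max_kv_k^2/w_k,$$
so that $D$ is the largest contribution of one unit to $V$.

**Theorem 3.** *(a) If $D\le B^2\min(\kappa,\sqrt\kappa)/32$, then under Poisson sampling the estimator $\tilde t$ in (A.6) satisfies*
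$$\mathcal R(\tilde t)\le L-2^{-10}B^2\min(\kappa^2,\sqrt\kappa).$$
*(b) Along any sequence of problems with $D/L\to0$,*
$$L/M\to1\quad\text{if and only if}\quad\tau\to0.$$
*The same holds with $M$ replaced by the minimax risk under Poisson sampling.*

**Proof.** Appendix A.3.

For $r_k=1$, the assumption $D/L\to0$ holds as soon as $N-n\to\infty$. Indeed, $D\le B\le\sqrt L$. Taking singletons in Definition 1 shows that $v_k\ge1-\pi_k$, so $L\ge N-n$ by (3).

### 3.2 The choice of $K$

The maximum in Definition 1 is attained at $U_2$, so one sort is enough to find it.

**Algorithm 1** (The choice of $K^*$).

- Step (i). Order the units so that $r_1w_1\ge\dots\ge r_Nw_N$.
- Step (ii). Compute $B=\max_j\sum_{k\le j}r_k\big/\big(1+\sum_{k\le j}w_k^{-1}\big)$.
- Step (iii). For the $K^*$ units with $r_kw_k>B$, replace $\pi_k$ by $r_k(1-\pi_k)/B$.

For $r_k=1$, one may instead raise these $K^*$ probabilities to the common value $1/(1+B)$. Under Poisson sampling this adds less than $2$ to the worst-case MSE (Appendix A.1).

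Our lower bound also measures the efficiency of the original rule.

**Theorem 4.** *Let $r_k=1$ and let $K$ satisfy (1). Put $H=1/\pi_{(K)}-1$ and $S=\sum_U\min(w_k,H)$. Then*
$$\frac{\mathcal R(\hat t_{\rm IHT})}{M}\le\Big(1+\frac{H}{\sqrt S}\Big)^2\le\Big(1+\frac1{\sqrt{K\pi_{(K)}}}\Big)^2.$$
*In particular, the ratio is at most $4+o(1)$ when $K\pi_{(K)}\to1$, and the constant $4$ is best possible.*

**Proof.** Appendix A.4.

The failure in Section 2 can therefore occur only when $K\pi_{(K)}$ is small. For power-law probabilities we can say more. Below, $\asymp$ means that the ratio of the two sides eventually lies between positive constants depending only on $\gamma$.

**Theorem 5.** *Let $r_k=1$ and $\pi_k=a_N(k/N)^\gamma$, where $\gamma>0$ is fixed, $0<a_N\le1/2$ and $n\to\infty$. Let $K$ be the largest integer satisfying (1). Then $K^*/K\to(1+1/\gamma)^{1/(1+\gamma)}$, and*
$$
1-\frac ML\asymp
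\begin{cases}
n^{-1/2},&\gamma<1/3,\\
n^{-1/2}\sqrt{\log n},&\gamma=1/3,\\
n^{-(1-\gamma)/(1+\gamma)},&1/3<\gamma<1,\\
1/\log n,&\gamma=1,\\
1,&\gamma>1.
\end{cases}
$$
*Furthermore, $\mathcal R(\hat t_{\rm IHT})/M\to1$ if and only if $\gamma\le1$.*

**Proof.** Appendix A.5.

The case $\gamma=1$ is the deterministic counterpart of the uniform auxiliary variable in Example 2 of Zong, Zhu and Zou. There the optimal rule modifies about $\sqrt2$ times as many units as theirs. It is also the last case in which thresholding is asymptotically minimax.

## 4 Extension to Other Designs and Populations

Outside Poisson sampling, Zong, Zhu and Zou compared the IHT and HT estimators up to a remainder term, assuming inclusion probabilities bounded away from zero. For worst-case MSE, the comparison is exact and needs no such assumption.

**Theorem 6.** *For every design $p$, both $\mathcal R(p,\hat t_{\rm OHT})$ and $\mathcal R(p,\hat t_{\rm IHT})$, with $K$ as in (1), are at most $\mathcal R(p,\hat t_{\rm HT})$. If the joint inclusion probabilities satisfy $\pi_{kl}\le\pi_k\pi_l$ for all $k\neq l$, then also $\mathcal R(p,\hat t_{\rm OHT})\le4M$.*

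**Proof.** Appendix A.6.

The factor two also extends to moment constraints, by the hardest-rectangle argument of Donoho, Liu and MacGibbon (1990).

**Theorem 7.** *Let $Q\subset[0,\infty)^N$ be nonempty, compact, convex and closed under decreasing coordinates, and let $\Theta=\{y:(y_1^2,\dots,y_N^2)\in Q\}$. There is $c\in[0,1]^N$ such that, under Poisson sampling, the worst-case MSE of $\sum_sc_ky_k/\pi_k$ over $\Theta$ is at most twice that of any estimator under any design with inclusion probabilities $\pi_k$.*

**Proof.** Appendix A.6.

This covers the classes $\{y:\sum_U|y_k|^\nu\le C\}$ with $\nu\ge2$.

## 5 Numerical Studies

The values below come from the formulas above, with $r_k=1$; no simulation is involved.

**Example 1: Three probability levels.** We use the inclusion probabilities from the first example of Zong, Zhu and Zou: $1000$ units at each of $0.2$, $0.08$ and $0.001$. Here $B=999000/1999$ and $\sqrt T\approx249{,}878$.

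*Table 1. Worst-case MSE for the total in Example 1.*

| Strategy | Worst-case MSE |
|---|---:|
| HT, Poisson sampling | 1,014,500 |
| IHT with $K=999$, Poisson sampling | 1,014,500 |
| Threshold $0.08$ used in that example, Poisson sampling | 990,812 |
| OHT, Poisson sampling | 515,250 |
| One unit drawn uniformly from the $0.001$ group, with weight $500$; HT and independent Poisson sampling elsewhere | 265,500 |
| Lower bound of Theorem 2 | 261,557 |

The OHT estimator roughly halves the worst-case MSE of the IHT estimator. A change of design nearly halves it again, and the result is within $1.6\%$ of the lower bound.

**Example 2: Equal probabilities.** Let $\pi_k=n/N$ for an integer $n$, and put $n'=nN/(N-n)$. Then $L=N^2/(1+n')$ and $\tau=\sqrt{n'}/(1+n')$, so Theorem 2 gives $M\ge N^2/(1+\sqrt{n'})^2$. Under simple random sampling, the Hodges-Lehmann estimator has worst-case MSE $N^2/\{1+\sqrt{n'(N-1)/N}\}^2$. The first inequality of Theorem 2 is thus attained within a factor $N/(N-1)$, for every such $n$.

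## 6 Concluding Remarks

For bounded populations and prescribed inclusion probabilities, a correctly chosen threshold under Poisson sampling achieves the minimax risk within a sharp factor of two. When no unit dominates, $\tau$ decides whether any first-order gain remains. These conclusions concern the worst case, and larger gains are possible at particular populations.

Our example for the factor two changes the design. We have not determined the best constant when the competitor must also use Poisson sampling. The constants $2^{-10}$ in Theorem 3 and $4$ in Theorem 6 are not optimized, and ratio estimation is not treated.

## Appendix

Let $I_k$ be the indicator of $k\in s$ and put $J_k=I_k/\pi_k-1$, so that $EJ_k=0$ and $EJ_k^2=w_k$. For $c\in\mathbb R^N$, write $\hat t_c=\sum_sc_ky_k/\pi_k$. The OHT estimator corresponds to $c_k^*=\pi_k/\pi_k^*\in(0,1]$, which satisfies
$$c_k^*r_kw_k=v_k,\qquad\sum_U(1-c_k^*)r_k=B.$$
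Unmarked sums run over $U$.

### A.1 Proof of Theorem 1

Under Poisson sampling, $\mathrm{MSE}(\hat t_c)=\{\sum(1-c_k)y_k\}^2+\sum c_k^2w_ky_k^2$. Hence
$$\mathcal R(\hat t_c)=\Big(\sum|1-c_k|r_k\Big)^2+\sum c_k^2r_k^2w_k,\tag{A.1}$$
which equals $B^2+V=L$ at $c=c^*$. For any $c$, (3) and the Cauchy-Schwarz inequality give
$$L=\sum r_kv_k\le B\sum|1-c_k|r_k+\sqrt V\Big(\sum c_k^2r_k^2w_k\Big)^{1/2}\le\sqrt{L\,\mathcal R(\hat t_c)}.$$
Thus $\mathcal R(\hat t_c)\ge L$.

On $U_2$ we have $B/r_k<w_k$. By the Cauchy-Schwarz inequality, for $c=c^*$ and every $y$,
$$\Big\{\sum(1-c_k)y_k\Big\}^2\le B\sum_{U_2}\frac{(1-c_k)y_k^2}{r_k}\le\sum(1-c_k^2)w_ky_k^2.\tag{A.2}$$
This is the comparison with the HT estimator. $\Box$

For the variant in Section 3.2, the common value $1/(1+B)$ corresponds to $c_k=c_k^*+\delta_k$ with $\delta_k=\pi_k(1-c_k^*)$. Since $c_k^*w_k=B$ on $U_2$, (A.1) equals $L+(\sum\delta_k)^2+\sum\delta_k^2w_k$. The excess is less than $2$, because $\delta_kw_k\le1$ and $\sum\delta_k\le B/(1+B)$.

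### A.2 Proof of Theorem 2

Fix a design and an estimator, and write $R=\mathcal R(p,\hat t)$. We show that for every nonzero $h\in[0,1]^N$,
$$R\ge\frac{\big(\sum r_kh_k\big)^2}{1+\sum h_k^2/w_k+2\big(\sum h_k^4/w_k\big)^{1/2}}.\tag{A.3}$$
Taking $h_k=v_k/B$ and using (3) then gives $R\ge L^2/(L+2\sqrt T)$, as claimed.

*Step 1: an information inequality.* For $m\in(-1,1)^N$, let $\sigma_1,\dots,\sigma_N$ be independent signs with $E\sigma_k=m_k$, independent of $s$. Set $y_k=r_k\sigma_k$ and $g(m)=E\hat t$. Then $g$ is a polynomial in $m$. With $\xi_k=\sigma_k-m_k$, differentiation gives
$$E(\hat t\,\xi_k)=(1-m_k^2)\,\partial_kg(m).$$

Put $\psi_k=\xi_k(I_k-\pi_k)$. The $\xi_k$ are centred, mutually independent and independent of $s$. Therefore $1,\psi_1,\dots,\psi_N$ are orthogonal under any design, and
$$E\psi_k^2=(1-m_k^2)\pi_k(1-\pi_k),\qquad E(t_y\psi_k)=0.$$
When $k\notin s$, the estimator does not depend on $\sigma_k$, so $E\{\hat t\,\xi_k(1-I_k)\}=0$. It follows that
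$$E\{(\hat t-t_y)\psi_k\}=(1-\pi_k)(1-m_k^2)\,\partial_kg(m).$$
Bessel's inequality now yields, for every $m$,
$$R\ge E(\hat t-t_y)^2\ge\Big\{\sum r_km_k-g(m)\Big\}^2+\sum w_k(1-m_k^2)\{\partial_kg(m)\}^2.\tag{A.4}$$

*Step 2: averaging along a curve.* Fix $q>0$ and put $\lambda=(q+1)/q$. Let $X$ have density proportional to $\operatorname{sech}^qx$ on $\mathbb R$. For smooth $\phi$ with $\phi$ and $\phi'$ bounded, integration by parts gives
$$E\phi'(X)=q\,E\{\phi(X)\tanh X\}.\tag{A.5}$$
Taking $\phi=\tanh$ shows that $E\tanh^2X=1/(q+1)$.

By Lemma 1 in Appendix A.7, there are $\rho_k\ge0$ with
$$\lambda\rho_k\,E\operatorname{sech}^2(\rho_kX)=h_k,\qquad\lambda\rho_k\le h_k+h_k^3/q.$$
Define $m_k(x)=\tanh(\rho_kx)$ and $e(x)=\sum r_km_k(x)-g(m(x))$. Then $m_k'=\rho_k(1-m_k^2)$ and $\lambda Em_k'(X)=h_k$. Applying (A.5) to $e$, with all functions evaluated at $X$, we get
$$\sum r_kh_k=E\Big\{(q+1)\,e\tanh X+\sum\lambda\rho_k(1-m_k^2)\,\partial_kg\Big\}.$$
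By the Cauchy-Schwarz inequality and (A.4),
$$
\begin{aligned}
\Big(\sum r_kh_k\Big)^2&\le R\;E\Big\{(q+1)^2\tanh^2X+\sum\frac{\lambda^2\rho_k^2(1-m_k^2)}{w_k}\Big\}\\
&=R\Big\{q+1+\sum\frac{\lambda\rho_kh_k}{w_k}\Big\}\\
&\le R\Big\{1+\sum\frac{h_k^2}{w_k}+q+\frac1q\sum\frac{h_k^4}{w_k}\Big\}.
\end{aligned}
$$
The choice $q=(\sum h_k^4/w_k)^{1/2}$ proves (A.3).

*Step 3: sharpness.* Let $r_k=1$. Take $N_0\ge3$ rare units with $\pi_k=1/N_0$ and $N_0$ other units with $\pi_k=1/2$. By (2) and (3),
$$B=\frac{N_0(N_0-1)}{2N_0-1},\qquad L=N_0(B+1)\sim \frac{N_0^2}2.$$

Draw exactly one rare unit uniformly and give it weight $N_0/2$. Independently, use Poisson sampling and weight $2$ for the other units. If $t_0$ is the total of the rare units, the first part has MSE
$$\frac1{N_0}\sum_{\rm rare}\Big(\frac{N_0y_k}2-t_0\Big)^2=\frac{N_0}4\sum_{\rm rare}y_k^2\le\frac{N_0^2}4.$$
The second part is unbiased, independent of the first, and has variance at most $N_0$. Hence $M\le N_0^2/4+N_0$, and $L/M\to2$. $\Box$

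### A.3 Proof of Theorem 3

(a) We shrink the weights slightly further and offset the new bias by a leave-one-out regression correction, in the spirit of Cassel, Särndal and Wretman (1976). The auxiliary variable is $z_k=v_k^2/w_k$, for which
$$\sum z_k=V,\qquad\sum z_kv_k^2=\sum z_k^2w_k=T.$$
Put
$$\mu=\min(\kappa,\sqrt\kappa),\qquad b=\frac{\min(1,\kappa)}{32},\qquad G=\frac{b\mu B^2}4,\qquad\epsilon=\frac GT,\qquad\beta=\frac bT,$$
and
$$x_k=v_k^2(\epsilon-\beta z_k),\qquad d_k=\frac{c_k^*}{1+x_k},\qquad\alpha_k=d_kv_k^2.$$
The assumption on $D$ gives $\beta z_k\le\epsilon/8$. Consequently
$$\tfrac78\epsilon v_k^2\le x_k\le\epsilon B^2=\frac{b\mu}{4\kappa}\le\frac12.$$
Define
$$\tilde t=\sum_{k\in s}\frac{y_k}{\pi_k}\Big\{c_k^*-\alpha_k\Big(\epsilon+\beta\sum_{l\ne k}z_lJ_l\Big)\Big\}.\tag{A.6}$$

Let $A=\sum\alpha_ky_k$. Since $c_k^*-\alpha_k(\epsilon-\beta z_k)=d_k$, expanding (A.6) gives
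$$\tilde t-t_y=-\Big\{\sum(1-c_k^*)y_k+\epsilon A\Big\}+\sum(d_ky_k-\beta Az_k)J_k-\beta\sum_{k\ne l}\alpha_ky_kz_lJ_kJ_l.$$
Under Poisson sampling the three terms are orthogonal. We bound their second moments for $|y_k|\le r_k$.

For the first term, put $\theta=\epsilon^2/\beta=b\mu^2/(16\kappa)$. From $\mu^2\le\kappa$ we get $\theta\le1/2$, and from $\mu\le\kappa$ we get $2\theta B^2\le G/2$. Its square is therefore at most
$$(B+\epsilon|A|)^2\le\frac{B^2}{1-\theta}+\frac{\epsilon^2A^2}\theta\le B^2+\frac G2+\beta A^2.$$

For the second term, note that $\sum w_kd_ky_kz_k=A$, and that $(1+x)^{-2}\le1-x$ on $[0,1/2]$. Its second moment is
$$\sum w_kd_k^2y_k^2-\beta(2-b)A^2\le\sum z_k(1-x_k)-\beta A^2\le V-\frac78G-\beta A^2.$$

For the third term, use $|\alpha_ky_k|\le v_k^3/w_k$ and $b\le\mu/32$. Its second moment is at most
$$2\beta^2\Big(\sum\alpha_k^2y_k^2w_k\Big)\Big(\sum z_l^2w_l\Big)\le2\beta^2B^2T^2=2b^2B^2\le\frac G4.$$

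The three bounds add to $L-G/8$, and $G/8=2^{-10}B^2\min(\kappa^2,\sqrt\kappa)$.

(b) If $\tau\to0$, then $L/M\to1$ by Theorem 2. Otherwise $\tau\ge\delta$ along a subsequence, for some $\delta\in(0,1/2]$. From $B^2\le L$ we get $\kappa\ge\delta^2$, and from $T\le B^2L$ we get $B^2\ge\delta^2L$. Thus $D/B^2\to0$, so (a) eventually applies and gives $\mathcal R(\tilde t)\le(1-2^{-10}\delta^6)L$. The minimax risk under Poisson sampling is at least $M$ and at most both $L$ and $\mathcal R(\tilde t)$, so both assertions follow. $\Box$

### A.4 Proof of Theorem 4

By (1), $H\ge K$. For the $K$ smallest probabilities, $c_k=\pi_k/\pi_{(K)}$ satisfies $c_k^2w_k=Hc_k+c_k(1-c_k)$. The other units have $c_k=1$ and $w_k\le H$. Also,
$$\Big\{\sum(1-c_k)\Big\}^2\le H\sum(1-c_k)^2.$$
After this bound is inserted in (A.1), each of the $K$ units contributes
$$H(1-c_k)^2+Hc_k+c_k(1-c_k)=H-(H-1)c_k(1-c_k)\le H.$$
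Hence $\mathcal R(\hat t_{\rm IHT})\le S$.

Now take $h_k=\min(1,w_k/H)$ in (A.3). Then $\sum h_k=S/H$ and $\sum h_k^4/w_k\le\sum h_k^2/w_k\le S/H^2$. Therefore $M\ge S^2/(H+\sqrt S)^2$, which proves the first inequality. The second follows from $S\ge KH$ and $H\le1/\pi_{(K)}$.

In the example of Appendix A.2, Step 3, the largest $K$ allowed by (1) is $N_0-1$. There $K\pi_{(K)}\to1$ and $\mathcal R(\hat t_{\rm IHT})=N_0^2$, so the ratio tends to $4$. $\Box$

### A.5 Proof of Theorem 5

Put $\Lambda=(Na_N)^{1/(1+\gamma)}$ and $k_0=N/\Lambda$, so that $\pi_k=k_0^{-1}(k/k_0)^\gamma$. Then
$$\Lambda\asymp n^{1/(1+\gamma)}\to\infty,\qquad k_0\ge N^{\gamma/(1+\gamma)}\to\infty,\qquad K\sim k_0.$$

For fixed $\zeta>0$, only indices $k=O(k_0)$ contribute to the sum below, and for these $w_k\sim1/\pi_k$ uniformly. Thus
$$\frac1{k_0}\sum\Big(1-\frac{\zeta k_0}{w_k}\Big)_+\to\int_0^\infty(1-\zeta x^\gamma)_+\,dx=\frac{\gamma}{\gamma+1}\zeta^{-1/\gamma}.$$
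By (2) and monotonicity, $B/k_0\to\zeta_0$, where $\zeta_0^{1+1/\gamma}=\gamma/(\gamma+1)$. The number $K^*$ counts the units with $\pi_k<1/(1+B)$. Hence $K^*/k_0\to\zeta_0^{-1/\gamma}=(1+1/\gamma)^{1/(1+\gamma)}$.

Since $\pi_k\le1/2$, we have $B/w_k\asymp(k/k_0)^\gamma$ uniformly in $k$. For $j=1,3$, comparison with the integral of a bounded unimodal function gives
$$\sum\frac{(v_k/B)^{j+1}}{w_k}=\frac1B\sum\min\Big\{\frac B{w_k},\Big(\frac{w_k}B\Big)^j\Big\}\asymp\int_0^\Lambda\min(x^\gamma,x^{-j\gamma})\,dx.$$
The integral has order $\Lambda^{1-j\gamma}$, $\log\Lambda$ or $1$, according as $j\gamma<1$, $j\gamma=1$ or $j\gamma>1$. The left side is $V/B^2$ for $j=1$ and $\kappa$ for $j=3$. It follows that $\tau=\sqrt\kappa/(1+V/B^2)$ has the orders displayed in the theorem.

Theorem 2 gives $1-M/L\le2\tau$. For the reverse bound, $\kappa$ stays away from zero and $D\le B=o(B^2)$. Theorem 3(a) then shows that $L-M$ is at least a constant multiple of $B^2\sqrt\kappa=\tau L$.

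Finally, in Theorem 4 we have $H\sim k_0$ and $S/H^2\asymp\int_0^\Lambda\min(1,x^{-\gamma})\,dx$. This diverges when $\gamma\le1$, so $\mathcal R(\hat t_{\rm IHT})/M\to1$. When $\gamma>1$, Theorem 1 gives $\mathcal R(\hat t_{\rm IHT})/M\ge L/M$, which stays away from $1$. $\Box$

### A.6 Proofs of Theorems 6 and 7

*Theorem 6.* The inequality between the two ends of (A.2) also holds for the IHT coefficients. At most $K$ units are modified and each has $w_k\ge K$, so
$$\Big\{\sum(1-c_k)y_k\Big\}^2\le K\sum(1-c_k)^2y_k^2\le\sum(1-c_k^2)w_ky_k^2.$$

For either estimator, fix $y$ with $|y_k|\le r_k$, and let $\sigma_k$ be independent signs with means $c_k$. Then
$$E_\sigma\operatorname{Var}_p\Big(\sum\sigma_ky_kJ_k\Big)=\operatorname{Var}_p\Big(\sum c_ky_kJ_k\Big)+\sum(1-c_k^2)w_ky_k^2\ge E_p(\hat t_c-t_y)^2.$$
The left side averages the MSE of the HT estimator over populations $(\sigma_ky_k)$ that obey the same bounds. It is therefore at most $\mathcal R(p,\hat t_{\rm HT})$.

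Now suppose $\pi_{kl}\le\pi_k\pi_l$, so that $EJ_kJ_l\le0$ for $k\ne l$. For any $u\in\mathbb R^N$,
$$\sum_{k\ne l}u_ku_lEJ_kJ_l\le-\sum_{k\ne l}|u_ku_l|EJ_kJ_l\le\sum u_k^2w_k,$$
where the last step uses $\operatorname{Var}_p(\sum|u_k|J_k)\ge0$. Taking $u_k=c_k^*y_k$ gives $\mathcal R(p,\hat t_{\rm OHT})\le B^2+2V\le2L\le4M$. $\Box$

*Theorem 7.* On $[0,1]^N\times Q$, define
$$F(c,u)=\Big\{\sum(1-c_k)\sqrt{u_k}\Big\}^2+\sum c_k^2w_ku_k.$$
Under Poisson sampling, the worst-case MSE of $\hat t_c$ over $\Theta$ is $\max_uF(c,u)$. The function $F$ is continuous and convex in $c$. It is concave in $u$, since each $\sqrt{u_ku_l}$ is concave. The minimax theorem gives $\min_c\max_uF=\max_u\min_cF$.

For $u\ne0$, Theorem 1 shows that $\min_cF(c,u)$ is the value of $L$ for the bounds $r_k=\sqrt{u_k}$. That box lies in $\Theta$, so by Theorem 2 this value is at most twice the worst-case MSE over $\Theta$ of any design and estimator. The case $u=0$ is trivial. $\Box$

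### A.7 A lemma for proving Theorem 2

**Lemma 1.** *Let $q>0$ and $h\in[0,1]$, and let $X_q$ have density proportional to $\operatorname{sech}^qx$. There is $\rho$ such that*
$$0\le\rho\le\frac{h(q+h^2)}{q+1}\qquad\text{and}\qquad\frac{q+1}q\,\rho\,E\operatorname{sech}^2(\rho X_q)=h.$$

**Proof.** For $h=0$, take $\rho=0$. Otherwise put $\rho_0=h(q+h^2)/(q+1)\le1$ and $q'=q/h^2\ge q$. By (A.5), $E\operatorname{sech}^2X_{q'}=q/(q+h^2)$. By the intermediate value theorem, it is enough to prove
$$E\operatorname{sech}^2(\rho_0X_q)\ge E\operatorname{sech}^2X_{q'}.\tag{A.7}$$

We first compare second moments. The variable $(1+\tanh X_q)/2$ is Beta$(q/2,q/2)$, so $2X_q$ is distributed as the logarithm of a ratio of two independent Gamma$(q/2)$ variables. The series for the trigamma function gives
$$EX_q^2=2\sum_{j\ge0}(q+2j)^{-2}=\int_0^\infty\chi(u)e^{-qu}\,du,$$
where
$$\chi(u)=u+u\coth u=2u+\frac{2u}{e^{2u}-1}.$$
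The first form shows that $\chi(u)\ge1+u$, and the second that $\chi'(u)\le2$.

Hence $\Phi(z)=\int_0^\infty\chi(zu)e^{-u}du$ satisfies $\Phi(z)\ge1+z$ and $\Phi'(z)\le2$, so $\Phi(z)/(1+z)^2$ is nonincreasing. Setting $z=1/q$, we see that $q^3EX_q^2/(q+1)^2$ is nondecreasing in $q$. Since $\rho_0^2=q^3(q'+1)^2/\{q'^3(q+1)^2\}$, we obtain
$$\rho_0^2EX_q^2\le EX_{q'}^2.\tag{A.8}$$

We finish with a sign-change argument of the kind used by Karlin and Novikoff (1963). Let $f_1$ and $f_2$ be the densities of $\rho_0|X_q|$ and $|X_{q'}|$ on $(0,\infty)$. Then
$$\frac{d}{dx}\log\frac{f_1(x)}{f_2(x)}=\tanh x\,\Big\{q'-\frac q{\rho_0}\,\frac{\tanh(x/\rho_0)}{\tanh x}\Big\}.$$
The ratio $\tanh(x/\rho_0)/\tanh x$ has logarithmic derivative $2/\{\rho_0\sinh(2x/\rho_0)\}-2/\sinh(2x)\le0$. The expression in braces is therefore nondecreasing. Consequently $\{f_1<f_2\}$ is an interval $(x_1,x_2)$ with $0\le x_1<x_2\le\infty$, unless it is empty. In the latter case $f_1=f_2$ and (A.7) holds.

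The function $\varphi(u)=\operatorname{sech}^2\sqrt u$ is decreasing and convex, because $-\varphi'(x^2)=\operatorname{sech}^2x\,(\tanh x)/x$ is positive and decreasing. Let $\ell$ be the affine function that agrees with $\varphi$ at $x_1^2$ and $x_2^2$. If $x_2=\infty$, let $\ell$ be the constant $\varphi(x_1^2)$. In both cases its slope $\ell'$ is nonpositive, and
$$\{\varphi(x^2)-\ell(x^2)\}\{f_1(x)-f_2(x)\}\ge0\qquad\text{for all }x>0.$$
Integrating and using (A.8),
$$\int_0^\infty\varphi(x^2)\{f_1(x)-f_2(x)\}\,dx\ge\ell'\,\big(\rho_0^2EX_q^2-EX_{q'}^2\big)\ge0.$$
This is (A.7). $\Box$
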